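# Recovering a union of subspaces from quantized data on a fixed expander pattern without a clustering assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the recovery of a bounded $m\times n$ matrix of rank at most $r$ whose columns form $p$ unknown groups. Each group has at least $m$ columns and lies in a subspace of dimension at most $d$. The entries are quantized with known, strictly log-concave level probabilities, and up to $s$ of them are corrupted. About $fm\ge\log m$ entries per column are received, and the received positions of each group form an expander.

For $n=\Theta(pm)$, Wang, Wang and Xiong bounded the mean squared error by $O(d^3/(f^4m)+ds/(f^2mn))$, assuming that the output of their estimator is already roughly clustered. We remove that assumption. A convex program attains the error $O(rd/(fm)+s/(fmn))$, and we prove a matching worst-case lower bound for $f\le1/2$, $n=pm$ and sizes that are powers of two. For every such pattern and all but a fraction $n^{-2}$ of the orderings of its rows, a penalized likelihood estimator attains $O(d\log^3n/(fm)+s/(fmn))$. This rate contains neither $p$ nor $r$ and is optimal up to the logarithmic factor. The penalized estimator is not known to be efficiently computable.

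**Keywords:** Union of subspaces, Quantization, Data recovery, Expander, Minimax rate

## 1 Introduction

A household can mask its power consumption by adding noise to its smart meter readings and quantizing them. An operator may still recover the load profiles by pooling many households, because similar profiles lie in a common low-dimensional subspace. It must do so without knowing which households are similar, and from readings that are partly lost and partly wrong.

Wang, Wang and Xiong [1] analyzed this problem for $n=\kappa pm$ users in $p$ groups over $m$ time instants. A fraction $f$ of the readings is received, on a fixed pattern with a spectral gap in each group. Their main result, Theorem 1 of [1], gives for a constrained maximum likelihood estimator

$$
\frac{\|\hat L-L^*\|_F^2}{mn}=O\left(\frac{\kappa^2d^3}{f^4m}+\frac{\kappa d\,s}{f^2mn}\right).\tag{1}
$$

(A third term in [1] is the geometric mean of these two.) The attraction of (1) is that it does not grow with $p$. However, it rests on Assumption 1 of [1], which requires the *estimated* columns of each true group to lie in at most $g-1$ subspaces of dimension at most $d$, for a constant $g$. We call this the *clustering assumption*. It is not derived from the model, and it cannot be checked without the true labels.

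This paper determines what can be achieved without it. In the worst case, the first term of (1) must be replaced by $rd/(fm)$, where $r\le pd$ bounds the rank. The error can therefore grow linearly in $p$, although every group is sampled on a Ramanujan graph. We then show that this growth is exceptional. For every admissible pattern and matrix, almost all orderings of the time instants allow the rate $d\log^3n/(fm)$. We also sharpen (1) for the estimator of [1] under its own hypotheses. Table 1 collects the results.

**Table 1** Mean squared error in the model of Section 2.1, with $\kappa$, $g$ and the model constants fixed

| Result | Additional condition | Error | Lower bound |
|---|---|---|---|
| Theorem 1 of [1] | clustering assumption | $\frac{d^3}{f^4m}+\frac{ds}{f^2mn}$ | |
| Proposition 1 | clustering assumption | $\frac{d^2}{fm}+\frac{s}{fmn}$ | |
| Theorems 1(a), 3 | none | $\frac{rd}{fm}+\frac{s}{fmn}$ | matching, for the sizes in Theorem 2(a) |
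| Theorem 1(b) | almost any row ordering | $\frac{d\log^3n}{fm}+\frac{s}{fmn}$ | matching up to $\log^3n$ |

Section 2 gives the formulation and related work. Section 3 states the recovery guarantee and the fundamental limits. Section 4 presents the convex program, and Section 5 concludes. The proofs are in Appendices 1–5.

## 2 Framework of data recovery on a fixed pattern

### 2.1 Problem formulation

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ for the spectral (or Euclidean), Frobenius, nuclear and entrywise maximum norms. The entrywise product is $\circ$, and $J$ is an all-ones matrix. The $j$th column of $A$ is $A_{\star j}$, and $A_S$ consists of the columns indexed by $S$.

**Data losses.** Let $\Omega\subseteq[m]\times[n]$ be the set of received positions and $G$ its indicator matrix, and put $A_\Omega=G\circ A$. Column $j$ has $h_j$ received entries. Throughout,

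$$
3\le m\le n,\qquad 1\le d\le r\le m,\qquad \log m\le h\le h_j\le 2h,\qquad f=h/m.
$$

The condition $h\ge\log m$ is mild, since (1) is informative only if $h$ is at least of order $m^{3/4}$. The centered pattern is

$$
W_{ij}=\frac{m}{h_j}G_{ij}-1 .
$$

**Definition 1** *Fix $\mathcal C\ge1$ and $\alpha>0$. A set $S\subseteq[n]$ is* well sampled *if $|S|\ge m$ and $\|W_S\|\le\mathcal C\sqrt{|S|/f}$. The class $\mathcal U$ consists of the matrices $L\in\mathbb R^{m\times n}$ with $\|L\|_\infty\le\alpha$ and $\operatorname{rank}L\le r$ for which $[n]$ can be partitioned into well-sampled sets $S$ with $\operatorname{rank}L_S\le d$.*

Our only structural assumption is $L^*\in\mathcal U$. We denote the groups of $L^*$ by $S_1,\dots,S_p$. They are unknown, and their subspaces may intersect or be arbitrarily close.

This covers the sampling condition of [1], its Assumption 2. There $h_j=h$, $|S_k|\ge m$, and the second singular value of $G_{S_k}$ is at most $\mathcal C\sqrt h$. That condition comes from [12, 13], where the top singular vectors are also required to be constant. This last clause is not printed in [1], but it is needed there, since otherwise all columns could be observed on the same $h$ rows. With it, $\|W_{S_k}\|\le\mathcal C\sqrt h/f\le\mathcal C\sqrt{|S_k|/f}$.

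**Quantization.** A value $x$ is reported as level $y\in[K]$ with known probability $\varphi_y(x)$. As in [1], the $\varphi_y$ are positive and twice differentiable, with

$$
-(\log\varphi_y)''(x)\ge\gamma>0,\qquad |(\log\varphi_y)'(x)|\le\Lambda\qquad(|x|\le\alpha+\alpha_2).\tag{2}
$$

Here $\alpha_2>0$ bounds the additive errors below. Gaussian or logistic noise followed by a fixed quantizer satisfies (2).

**Corruptions.** The clean levels $Y^0_{ij}$, $(i,j)\in\Omega$, are independent, with $P(Y^0_{ij}=y)=\varphi_y(L^*_{ij})$. The operator receives levels $Y$ that differ from $Y^0$ in at most $s$ positions. These changes may depend on all the data. The *additive model* of [1] is a special case. It quantizes $L^*+E^*$ for a fixed $E^*$ with at most $s$ nonzero entries and $\|E^*\|_\infty\le\alpha_2$.

The notation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on $\alpha,\alpha_2,\gamma,\Lambda$. The letters $c,c_0,c_1,\dots$ denote absolute constants. We consider two problems.

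(P1) *How accurately can $L^*\in\mathcal U$ be recovered, and when can the error be made independent of $p$?*

(P2) *Can the optimal worst-case error be attained by convex optimization?*

### 2.2 Related work

The closest works are [1] and its predecessor [2]. The latter obtains the squared error $O(d/m)$ from complete observations with few corruptions. Both use the clustering assumption.

Quantized low-rank recovery from random or complete observations is studied in [3–5]. The recent sharp results for noisy and exact completion in [6, 7] also concern one low-rank matrix under random sampling. Sparse factor models [8, 9] include unions of subspaces and give nearly parametric rates, but they require independently sampled entries. Reference [16] gives deterministic identifiability conditions for generic, noiseless data from a union of subspaces.

Completion on expanders goes back to [10, 11]. Ignoring the groups gives a squared error of order $r^3/m$ for quantized data at constant $f$ [12, 13]. For unquantized data it gives $r^2/h$ up to logarithms [14]. Like these works, we control $W\circ L$ through the spectral gap. The quantity $\langle W\circ Z,Z\rangle$ is the balancing error of [15], and our proof of Proposition 1 applies Lemma 1 of [15] blockwise.

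Several other ideas are borrowed. Our penalty has the form of an offset complexity [17]. Lemmas 5 and 6 use Maurey's empirical method, in the spirit of Rudelson and Vershynin [18]. Lemma 7 adapts the column selection method of [19]. The lower bound uses the Ramanujan lifts of [20].

## 3 Results: theoretical

Define the negative log-likelihood and the *imbalance* of a matrix by

$$
F(L)=-\sum_{(i,j)\in\Omega}\log\varphi_{Y_{ij}}(L_{ij}),\qquad
B(L)=\max_{L'\in\mathcal U}\Big\{\langle W\circ L,\,L'-L\rangle-\tfrac14\|L'-L\|_F^2\Big\}.
$$

The imbalance measures how strongly $L$ is aligned with the losses. It does not involve $Y$, and it is nonnegative on $\mathcal U$. We estimate $L^*$ by

$$
\hat L\in\arg\min_{L\in\mathcal U}\ F(L)+\frac{\gamma f}{2}B(L).\tag{3}
$$

A minimizer exists because $\mathcal U$ is compact and the objective is continuous. The estimator does not use $p$ or $s$.

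### 3.1 Data recovery guarantee

For a permutation $\pi$ of $[m]$, let $G^\pi_{ij}=G_{\pi(i),j}$. The patterns $G$ and $G^\pi$ have the same well-sampled sets, and hence the same class $\mathcal U$.

**Theorem 1** *In the model of Section 2.1, fix a pattern $G$ and a matrix $L^*\in\mathcal U$.*

*(a) If the data are received on $G$, then with probability at least $1-e^{-fn}$ every minimizer of (3) satisfies*

$$
\frac{\|\hat L-L^*\|_F^2}{mn}\lesssim\frac{\mathcal C^2\,rd}{fm}+\frac{s}{fmn}.\tag{4}
$$

*(b) All but a fraction $n^{-2}$ of the permutations $\pi$ have the following property. If the data are received on $G^\pi$ and (3) is formed with that pattern, then with probability at least $1-e^{-n}$ every minimizer satisfies*

$$
\frac{\|\hat L-L^*\|_F^2}{mn}\lesssim\frac{\mathcal C^2\,d\log^3n}{fm}+\frac{s}{fmn}.\tag{5}
$$

We discuss three consequences, treating $\mathcal C$ as a constant.

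**(1) Number of groups.** The bound (5) allows $r=m$, so $L^*$ may have full rank. Its first term vanishes once each user delivers many more than $d\log^3n$ readings. The first term of (1) needs many more than $(dm)^{3/4}$.

**(2) Corrupted measurements.** The second term is, up to a constant, the corrupted fraction of the received data. It is smaller than the second term of (1) by the factor $\kappa d/f$, and the corruptions may be adversarial.

**(3) Dependent losses.** Part (b) uses one permutation shared by all users. It thus applies to any random pattern whose law is invariant under reordering time. An example is a pattern with independent, identically distributed rows, in which an outage may affect many users at once. The failure probability is then at most $n^{-2}+e^{-n}$ plus the probability that the pattern violates the conditions of Section 2.1.

We next return to the estimator of [1]. It minimizes $F(L+E)$ subject to $\|L\|_\infty\le\alpha$, $\|E\|_\infty\le\alpha_2$ and $\|E\|_0\le s$, together with rank and self-expression constraints on $L$.

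**Proposition 1** *In the additive model, suppose that $L^*\in\mathcal U$ and that $(L^*,E^*)$ is feasible for the program of [1]. Let $t\ge1$. With probability at least $1-e^{-tfn}$, every global minimizer that satisfies the clustering assumption obeys*

$$
\frac{\|\hat L-L^*\|_F^2}{mn}\lesssim\frac{\mathcal C^2\,g\,d(d+t)}{fm}+\frac{s}{fmn}.
$$

With $t=d$, the first term of (1) is reduced by the factor $\kappa^2d/f^3$. With $t=1/f$, the failure probability is $e^{-n}$ and the reduction is still at least of order $\kappa^2d/f^2$.

### 3.2 Fundamental limit of any recovery method

**Theorem 2**

*(a) Let $m,h,p,d,r$ be powers of two with $2\le h\le m/2$ and $d\le r\le\min(pd,m)$. Let $n=pm$ and $\mathcal C=2$. There are a pattern with $h$ entries per column and two matrices $L,L'\in\mathcal U$, each with $p$ groups of size $m$, such that*

$$
L_\Omega=L'_\Omega,\qquad \frac{\|L-L'\|_F^2}{mn}\ge\alpha^2\min\Big(1,\frac{rd}{fm}\Big).\tag{6}
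$$

*Hence any estimator has mean squared error at least $\frac{\alpha^2}{4}\min(1,\frac{rd}{fm})$ with probability at least $1/2$ on one of them. This holds even for noiseless, unquantized measurements.*

*(b) Fix any pattern $G$ for which $\mathcal U$ is nonempty. Let $s=0$, and let the data be received on $G^\pi$ for a uniformly random $\pi$. Any estimator has expected mean squared error at least $\frac18\min(\alpha^2,\frac{d}{8\Lambda^2fm})$ for some $L^*\in\mathcal U$.*

*(c) Fix any such pattern, with its rows in a fixed or random order, and let $2h\le s\le hn$. For some $L^*\in\mathcal U$ and some additive corruption of at most $s$ received entries, the mean squared error of a given estimator is at least $\min(\alpha,\alpha_2)^2\frac{s}{16fmn}$ with probability at least $1/2$.*

Parts (b) and (c) are standard arguments, and (b) parallels Theorem 2 of [1]. They show that (5), capped at the trivial bound $4\alpha^2$, is optimal up to $\log^3n$. Parts (a) and (c) show that (4), capped in the same way, is optimal up to a constant for the stated sizes. For $s<2h$, the corruption term is dominated by the first term.

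Part (a) also shows that the clustering assumption cannot simply be deleted from (1), whatever estimator is used. Take $d=1$, $s=0$ and $p=r=h=m/2$. The construction then gives mutually orthogonal subspaces and satisfies the sampling condition of [1]. The right side of (1) is $O(1/m)$, while every estimator can incur the error $\alpha^2/4$.

Finally, part (a) explains the penalty in (3). Apply it with both dimension and rank equal to $d/2$. Then $(L-L')/2$ has rank at most $d$, vanishes on $\Omega$, and has mean square of order $\alpha^2\min(1,d^2/h)$. Such a matrix exists for every ordering of this pattern, and the likelihood alone cannot distinguish it from zero.

## 4 A convex program for data recovery

The worst-case rate can be reached without searching over partitions. Lemma 1 below shows that every member of $\mathcal U$ satisfies one convex constraint, whatever its groups are. With $c_0$ from Lemma 2, put

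$$
\beta=\mathcal C\alpha\sqrt{dn/f},\qquad \tau=c_0\,\mathcal C\Lambda\sqrt{fn}+\gamma f\beta,
$$

and consider

$$
\min_L\ F(L)+\tau\|L\|_*\qquad\text{s.t.}\quad\|L\|_\infty\le\alpha,\quad\|W\circ L\|\le\beta.\tag{7}
$$

**Theorem 3** *In the model of Section 2.1, let $L^*\in\mathcal U$. With probability at least $1-e^{-fn}$, every feasible point of (7) whose objective is within $1$ of the minimum satisfies (4).*

The program does not use $p$, $r$ or $s$. Its objective is convex and Lipschitz, and its feasible set is defined by two explicit norms. Standard convex methods therefore reach the required accuracy in polynomial time, given evaluations of $\log\varphi_y$ and its derivative.

## 5 Conclusion and discussions

Under a spectral gap in each group, the worst-case error of quantized union-of-subspaces recovery has order $rd/(fm)+s/(fmn)$ for the sizes in Theorem 2(a), until it saturates. A convex program attains this rate. Independence of the number of groups fails in the worst case, but it holds for almost all time orderings of every admissible pattern.

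Two questions remain open. We do not know how much of the factor $\log^3n$ is necessary, or whether (5) can be attained in polynomial time. The results concern recovery of the matrix. Recovering the labels would require a separation condition, which we have not imposed.

## Appendix 1

### Supporting lemmas used in the proof of Theorem 1

**Lemma 1** *If $\operatorname{rank}A\le k$, then $\|M\circ A\|\le\sqrt k\,\|A\|_\infty\|M\|$ for every $M$. Consequently $\|W\circ L\|\le\beta$ for all $L\in\mathcal U$.*

*Proof* By the factorization bound of [21], $A_{ij}=\langle u_i,v_j\rangle$ with $\|u_i\|\le1$ and $\|v_j\|\le\sqrt k\|A\|_\infty$. Let $u^{(t)}$ and $v^{(t)}$ collect the $t$th coordinates. For unit vectors $x,z$, Cauchy–Schwarz gives

$$
x^T(M\circ A)z=\sum_t(x\circ u^{(t)})^TM(z\circ v^{(t)})\le\|M\|\sqrt k\,\|A\|_\infty .
$$

Summing over the groups of $L$ gives $\|W\circ L\|^2\le\sum_S\|W_S\circ L_S\|^2\le d\alpha^2\mathcal C^2n/f$. □

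**Lemma 2** *Let $R$ be supported on $\Omega$, with independent centered entries bounded by $\Lambda$. For $t\ge1$, with probability at least $1-e^{-tfn}$,*

$$
\|R\|\le\Big(\sum_{k=1}^p\|R_{S_k}\|^2\Big)^{1/2}\le c_0\,\mathcal C\Lambda\sqrt{tfn}.
$$

*Proof* Let $S$ be well sampled. Since $0\le G\le2f(W+J)$ entrywise, each row of $G_S$ has norm at most $2f(\|W_S\|+\sqrt{|S|})\le4\mathcal C\sqrt{f|S|}$. Each column has norm at most $\sqrt{2h}$, and $\log m\le h\le f|S|$.

By [22, Corollary 3.3], $\mathbb E\|R_S\|$ is at most $c\Lambda$ times the sum of the largest row norm of $G_S$, its largest column norm, and $\sqrt{\log m}$. Thus $\mathbb E\|R_S\|\le c'\mathcal C\Lambda\sqrt{f|S|}$.

A convex $1$-Lipschitz function $\Phi$ of independent variables in $[-\Lambda,\Lambda]$ satisfies $P(\Phi\ge\mathbb E\Phi+u)\le e^{-u^2/(8\Lambda^2)}$ [23, Theorem 6.10]. Applied to $\|R_S\|$, this gives

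$$
\mathbb E\|R_S\|^2\le2(\mathbb E\|R_S\|)^2+16\Lambda^2\le c''\mathcal C^2\Lambda^2f|S|.
$$

Now apply it to $\Phi=(\sum_k\|R_{S_k}\|^2)^{1/2}$. This is a norm bounded by $\|R\|_F$, and $(\mathbb E\Phi)^2\le c''\mathcal C^2\Lambda^2fn$. □

Except in Appendix 3, $R$ now denotes the clean score, with $R_{ij}=(\log\varphi_{Y^0_{ij}})'(L^*_{ij})$ on $\Omega$ and zero elsewhere. It satisfies the hypotheses of Lemma 2 because $\sum_y\varphi_y'=0$.

**Lemma 3** *If $\|L\|_\infty\le\alpha$ and $Z=L-L^*$, then*

$$
F(L)-F(L^*)\ge\frac\gamma2\|Z_\Omega\|_F^2-\langle R,Z\rangle-4\alpha\Lambda s .
$$

*Proof* Apply Taylor's theorem and (2). The matrices $-\nabla F(L^*)$ and $R$ differ in at most $s$ entries, each by at most $2\Lambda$, and $\|Z\|_\infty\le2\alpha$. □

**Lemma 4** *With probability at least $1-e^{-n}$, all $Z=L-L^*$ with $L\in\mathcal U$ satisfy*

$$
\langle R,Z\rangle-\frac\gamma4\|Z_\Omega\|_F^2\lesssim dn\log n .
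$$

*Proof* For fixed $Z$, Hoeffding's lemma gives $\mathbb Ee^{\theta\langle R,Z\rangle}\le e^{\theta^2\Lambda^2\|Z_\Omega\|_F^2/2}$. With $\theta=\gamma/(2\Lambda^2)$, the left side of the claim therefore exceeds $u/\theta$ with probability at most $e^{-u}$.

Write each block of $L$ as $UV^T$, where $U$ has $d$ orthonormal columns and $\|V\|_\infty\le\alpha\sqrt m$. Round $U$ and $V/\alpha$ toward zero to multiples of $n^{-4}$. Each entry of $L$ moves by at most $2\alpha n^{-2}$, so the left side changes by $\lesssim1$.

There are at most $n^n$ partitions. Each has at most $n/m$ blocks, so the factors have at most $2dn$ entries in total. Hence there are at most $e^{cdn\log n}$ rounded matrices. Take a union bound with $u=cdn\log n+n$. □

In Lemmas 5 and 6 we normalize $\alpha=1$, let $\pi$ be uniformly random, and write

$$
\ell=\log n,\qquad W^\pi_{ij}=W_{\pi(i),j},\qquad \Xi=W^\pi\circ L^* .
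$$

Since $-1\le W_{ij}\le1/f$, we have $|W_{ij}|\le1/f$ and

$$
|\Xi_{ij}|\le W^\pi_{ij}+2.\tag{8}
$$

There may be far more well-sampled sets than permutations, so the next lemma cannot be proved by a union bound over these sets.

**Lemma 5** *With probability at least $1-n^{-2}/2$, every well-sampled set $S$ satisfies $\|\Xi_S\|^2\le c\,\mathcal C^2\ell^3|S|/f$.*

*Proof* Fix a size $\nu\in[m,n]$ and put $\rho=\mathcal C\sqrt{\nu/f}$. Let $\mathcal V$ be the set of unit vectors supported on some well-sampled set of size $\nu$. For $v\in\mathbb R^n$ define the deterministic $m\times m$ matrix

$$
A^v_{ik}=\sum_jL^*_{ij}W_{kj}v_j,\qquad\text{so that}\qquad(\Xi v)_i=A^v_{i,\pi(i)}.
$$

For $v\in\mathcal V$, the bound $\|W_S\|\le\rho$ gives

$$
\sum_k(A^v_{ik})^2\le\rho^2\qquad\text{for every }i.\tag{9}
$$

Let $T=\lceil c_1\ell^2\rceil$ with $c_1$ large. We show that, outside an event of probability $n^{-3}/2$,

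$$
\#\{i:|(\Xi v)_i|>3\rho/\sqrt q\}<Tq\qquad\text{for all }v\in\mathcal V,\ q\in[m].\tag{10}
$$

*Step 1: the case $q<1/f$.* Let $v$ be supported on the well-sampled set $S$ of size $\nu$, and let $I$ be any set of $q$ rows. By (8), the $I\times S$ submatrix of $\Xi$ has norm at most $\rho+2\sqrt{q\nu}\le3\rho$. So fewer than $q$ coordinates of $\Xi v$ exceed $3\rho/\sqrt q$ in absolute value, for every $\pi$.

*Step 2: sparse approximation for $q\ge1/f$.* With $v$ and $S$ as above, draw $N=\lceil60q\ell\rceil$ independent indices $j_1,\dots,j_N$ from the distribution $\omega_j=(v_j^2+1/\nu)/2$ on $S$. Put

$$
\tilde v=\frac1N\sum_{t=1}^N\frac{v_{j_t}}{\omega_{j_t}}e_{j_t}.
$$

We have $v_j^2/\omega_j\le2$ and $|v_j|/\omega_j\le\sqrt\nu$. Thus $A^{\tilde v}_{ik}$ is an average of $N$ independent variables with mean $A^v_{ik}$. Their second moment is at most $2\sum_{j\in S}W_{kj}^2\le2\rho^2$, and their absolute value is at most $\sqrt\nu/f\le\rho\sqrt q$. Bernstein's inequality gives

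$$
P\Big(|A^{\tilde v}_{ik}-A^v_{ik}|>\frac{\rho}{2\sqrt q}\Big)\le2e^{-N/(19q)}<m^{-2}.
$$

Hence some realization is this accurate for all $(i,k)$. Round its coordinates to the nearest multiple of $1/n$. This changes each $A^{\tilde v}_{ik}$ by at most $\rho\sqrt\nu/(2n)\le\rho/(2\sqrt q)$. The rounded vector, still called $\tilde v$, satisfies

$$
\|A^{\tilde v}-A^v\|_\infty\le\rho/\sqrt q.\tag{11}
$$

It belongs to a fixed set of at most $(5n^3)^N\le e^{c_2q\ell^2}$ vectors, which depends on neither $S$ nor $\pi$.

*Step 3: counting.* Let $Q=\{(i,k):|A^{\tilde v}_{ik}|>2\rho/\sqrt q\}$. By (9) and (11), $|Q|\le mq$. By (11), every $i$ counted in (10) has $(i,\pi(i))\in Q$.

Any $t\le m$ prescribed pairs lie on the graph of $\pi$ with probability at most $(m-t)!/m!\le(e/m)^t$. Therefore

$$
P\big(\#\{i:(i,\pi(i))\in Q\}\ge t\big)\le\frac{|Q|^t}{t!}\Big(\frac em\Big)^t\le\Big(\frac{e^2q}{t}\Big)^t .
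$$

For $t>m$ the event is empty. With $t=Tq$ and $T\ge e^3$, the probability is at most $e^{-Tq}$. A union bound over $q$ and the at most $e^{c_2q\ell^2}$ sets $Q$ proves (10) when $c_1$ is large enough.

*Step 4: summation.* Every coordinate of $\Xi v$ is at most $\rho$ in absolute value, by (9). The $(Tq)$th largest is at most $3\rho/\sqrt q$, by (10). Hence

$$
\|\Xi v\|^2\le T\rho^2+\sum_{q=1}^m\frac{9T\rho^2}{q}\le19\,T\ell\rho^2 .
$$

A union bound over $\nu$ completes the proof. □

**Lemma 6** *With probability at least $1-n^{-2}/2$, for all $j\in[n]$ and all $x\in\mathbb R^n$ with at most $5d$ nonzero entries,*

$$
\langle\Xi_{\star j},L^*x\rangle\le\frac1{128}\|L^*x\|^2+\frac{c\,(d+\|x\|_1^2)\,\ell^2}{f}.
$$

*Proof* Put $z=L^*x$ and $a=\lceil\|x\|_1\rceil$. We have $\|z\|_\infty\le\|x\|_1$ and $\|\Xi_{\star j}\|_1\le2m$. The claim is thus immediate if $x=0$ or $\|x\|_1>2m$, so assume $1\le a\le2m$.

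The received rows of column $j$ form a uniformly random set of size $h_j$. Bernstein's inequality remains valid for sampling without replacement [24, Theorem 4]. So for fixed $b\in\mathbb R^m$ and $u>0$, with probability at least $1-e^{-u}$,

$$
\langle W^\pi_{\star j},b\rangle\le\|b\|\sqrt{2u/f}+\|b\|_\infty u/f.\tag{12}
$$

Let $M=2^{14}$, and let $\bar z$ be $z$ with its entries clipped to $[-M,M]$.

*The clipped part.* Round $x$ toward zero to a vector $x'$ with entries in $n^{-2}\mathbb Z$, and put $z'=L^*x'$. Then $\|z-z'\|_\infty\le1/n$, and there are at most $e^{cd\ell}$ possible $x'$. Apply (12) to all $j$ and $x'$, with $b=L^*_{\star j}\circ\bar z'$ and $u=c_3d\ell$. With probability at least $1-n^{-2}/4$, for all $j$ and $x$,

$$
\langle\Xi_{\star j},\bar z\rangle\le2+(\|z\|+1)\sqrt{2u/f}+Mu/f\le\frac{\|z\|^2}{256}+\frac{c_4d\ell}{f}.\tag{13}
$$

*The remainder.* Let $\theta$ range over the numbers $M,2M,4M,\dots$ that are smaller than $a$. Then

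$$
|z_i-\bar z_i|\le\sum_\theta\theta\,\mathbf 1[\,|z_i|>\theta\,].\tag{14}
$$

Fix $\theta$. The vector $z$ is the mean of a random vector with values in $\{0\}\cup\{\pm aL^*_{\star k}:k\in[n]\}$. By Hoeffding's inequality, some average $\tilde z$ of $N=\lceil54a^2\ell/\theta^2\rceil$ such values has $\|\tilde z-z\|_\infty\le\theta/3$.

The set $I=\{i:|\tilde z_i|>2\theta/3\}$ contains $\{i:|z_i|>\theta\}$ and has size at most $9\|z\|^2/\theta^2$. For given $(a,\theta)$, it belongs to a fixed family of at most $(2n+1)^N$ sets.

Apply (12) with $b=\mathbf 1_I$ and $u=c_5a^2\ell^2/\theta^2$. Since $\theta<a$, we have $u\ge c_5\ell^2$. For large $c_5$, a union bound over $j$, $a$, $\theta$ and $I$ has failure probability at most $n^{-2}/4$. On the remaining event, (8) gives

$$
\sum_{i\in I}|\Xi_{ij}|\le3|I|+\frac{2u}f\le\frac{27\|z\|^2+2c_5a^2\ell^2/f}{\theta^2}.
$$

By (14) and $\sum_\theta1/\theta\le2/M$,

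$$
\langle\Xi_{\star j},z-\bar z\rangle\le\frac{\|z\|^2}{256}+\frac{c_5a^2\ell^2}{f}.
$$

Add this to (13) and use $a^2\le2\|x\|_1^2+2$. □

**Lemma 7** *Let $A,Z\in\mathbb R^{m\times\nu}$ with $\operatorname{rank}A\le d\le\nu$. There is a matrix $\Gamma\in\mathbb R^{\nu\times\nu}$ of rank at most $d$, with at most $4d$ nonzero rows, such that*

$$
A\Gamma=A,\qquad\|Z\Gamma\|_F^2\le8\|Z\|_F^2,\qquad\|\Gamma\|_F^2\le8\nu .
$$

*Proof* Choose $V\in\mathbb R^{\nu\times d}$ with orthonormal columns and $A=AVV^T$. If $\nu\le4d$, take $\Gamma=VV^T$.

Otherwise we use [19, Lemma 3.6] with $4d$ selected indices. It states that, for any numbers $b_j\ge0$, there is a diagonal matrix $D$ with at most $4d$ nonzero entries such that $V^TD^2V\succeq\frac14I$ and $\sum_jD_{jj}^2b_j\le\sum_jb_j$. Take $b_j=\|Z_{\star j}\|^2/\|Z\|_F^2+1/\nu$, omitting the first term if $Z=0$. Then

$$
\|ZD\|_F^2\le2\|Z\|_F^2,\qquad\|D\|_F^2\le2\nu .
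$$

The matrix $V^TD$ has full row rank, and its pseudoinverse has norm at most $2$. Hence $\Gamma=D(V^TD)^+V^T$ satisfies $V^T\Gamma=V^T$ and has all the stated properties. □

## Appendix 2

### Proof of Theorem 1

*Step 1: a deterministic inequality.* Since $W+J\le G/f$ entrywise, every matrix $Z$ satisfies

$$
\|Z\|_F^2\le\frac1f\|Z_\Omega\|_F^2-\langle W\circ Z,Z\rangle.\tag{15}
$$

Let $Z=\hat L-L^*$. Both $\hat L$ and $L^*$ lie in $\mathcal U$, so

$$
-\langle W\circ Z,Z\rangle=\langle W\circ\hat L,L^*-\hat L\rangle+\langle W\circ L^*,\hat L-L^*\rangle\le B(\hat L)+B(L^*)+\tfrac12\|Z\|_F^2 .
$$

Together with (15), this gives

$$
\tfrac12\|Z\|_F^2\le\tfrac1f\|Z_\Omega\|_F^2+B(\hat L)+B(L^*).\tag{16}
$$

The optimality of $\hat L$ and Lemma 3 give

$$
\frac\gamma2\|Z_\Omega\|_F^2+\frac{\gamma f}2B(\hat L)\le\frac{\gamma f}2B(L^*)+\langle R,Z\rangle+4\alpha\Lambda s .
$$

Add $\gamma f/4$ times (16) and use $B\ge0$ to obtain

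$$
\frac{\gamma f}8\|Z\|_F^2\le\gamma fB(L^*)+\Big[\langle R,Z\rangle-\frac\gamma4\|Z_\Omega\|_F^2\Big]+4\alpha\Lambda s.\tag{17}
$$

Only the imbalance of the true matrix remains to be bounded.

*Step 2: part (a).* Differences of members of $\mathcal U$ have rank at most $2r$. By Lemma 1,

$$
B(L^*)\le\max_{x\ge0}\big(\beta\sqrt{2r}\,x-x^2/4\big)=2r\beta^2 .
$$

The bracket in (17) is at most

$$
\sqrt{2r}\,\|R\|\,\|Z\|_F\le\frac{\gamma f}{16}\|Z\|_F^2+\frac{8r\|R\|^2}{\gamma f}.
$$

Lemma 2 with $t=1$ now yields $\|Z\|_F^2\lesssim\mathcal C^2rdn/f+s/f$, which is (4).

*Step 3: part (b).* The imbalance is now formed with $W^\pi$. We claim that, for all but a fraction $n^{-2}$ of the permutations,

$$
B(L^*)\le c\,\alpha^2\mathcal C^2dn\ell^3/f.\tag{18}
$$

By homogeneity assume $\alpha=1$, and take $\pi$ in the events of Lemmas 5 and 6. Let $L'\in\mathcal U$, let $S$ be one of the groups of $L'$, and put $\Delta=L'_S-L^*_S$. Apply Lemma 7 to the pair $(L'_S,\Delta)$. Since $L'_S(I-\Gamma)=0$,

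$$
\Delta=\Delta\Gamma+L^*_S(\Gamma-I).\tag{19}
$$

The first term has low rank. Each column of the second is a sparse combination of columns of $L^*$. Both facts hold however many true groups meet $S$.

For the first term, $\|\Delta\Gamma\|_*\le\sqrt{8d}\,\|\Delta\|_F$. Lemma 5 gives

$$
\langle\Xi_S,\Delta\Gamma\rangle\le\tfrac18\|\Delta\|_F^2+16d\|\Xi_S\|^2\le\tfrac18\|\Delta\|_F^2+c\,\mathcal C^2d|S|\ell^3/f.\tag{20}
$$

For the second term, let $x_j$, $j\in S$, be the columns of $\Gamma-I$, extended by zeros to $\mathbb R^n$. Each has at most $4d+1\le5d$ nonzero entries. Moreover,

$$
\sum_{j\in S}\|x_j\|_1^2\le8d\|\Gamma\|_F^2+2|S|\le66d|S|,\qquad
\sum_{j\in S}\|L^*x_j\|^2=\|\Delta-\Delta\Gamma\|_F^2\le16\|\Delta\|_F^2 .
$$

Summing Lemma 6 over $j\in S$ gives

$$
\langle\Xi_S,L^*_S(\Gamma-I)\rangle\le\tfrac18\|\Delta\|_F^2+c\,d|S|\ell^2/f.\tag{21}
$$

Add (20) and (21) and sum over the groups of $L'$. By (19),

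$$
\langle\Xi,L'-L^*\rangle-\tfrac14\|L'-L^*\|_F^2\le c\,\mathcal C^2dn\ell^3/f .
$$

Since $L'$ was arbitrary, (18) follows.

For each such $\pi$, insert (18) and Lemma 4 into (17). With probability at least $1-e^{-n}$ we get $\|Z\|_F^2\lesssim\mathcal C^2dn\ell^3/f+s/f$, which is (5). □

## Appendix 3

### Proof of Proposition 1

Here let $R=-\nabla F(L^*+E^*)$. It satisfies the hypotheses of Lemma 2, and we work on the event of that lemma. Put $Z=\hat L-L^*$ and $D=\hat E-E^*$. The entries of $D$ have absolute sum at most $2\alpha_2s$, and $\|D\|_F^2\le4\alpha_2^2s$. Optimality and (2) give $\frac\gamma2\|(Z+D)_\Omega\|_F^2\le\langle R,Z+D\rangle$, so

$$
\|Z_\Omega\|_F^2\lesssim|\langle R,Z\rangle|+s .
$$

Under the clustering assumption, $\operatorname{rank}Z_{S_k}\le gd$. By Cauchy–Schwarz and Lemma 2,

$$
|\langle R,Z\rangle|\le\sqrt{gd}\sum_k\|R_{S_k}\|\,\|Z_{S_k}\|_F\lesssim\mathcal C\sqrt{gdtfn}\,\|Z\|_F .
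$$

Each $S_k$ also splits into fewer than $g$ sets $T$ with $\operatorname{rank}Z_T\le2d$. For each of them, Lemma 1 gives

$$
|\langle W_T\circ Z_T,Z_T\rangle|\le\|W_T\circ Z_T\|\,\|Z_T\|_*\le4\alpha d\,\|W_{S_k}\|\,\|Z_T\|_F .
$$

Cauchy–Schwarz over $T$ and $k$ yields $|\langle W\circ Z,Z\rangle|\le4\alpha\mathcal Cd\sqrt{gn/f}\,\|Z\|_F$. Inserting these bounds into (15) gives

$$
\|Z\|_F^2\lesssim\mathcal C\sqrt{gd(d+t)n/f}\;\|Z\|_F+s/f .
$$

Solving this quadratic inequality proves the claim. □

## Appendix 4

### Proof of Theorem 2

**Part (a).** Write $h=2^k$, and let $\chi_w(x)=(-1)^{\langle w,x\rangle}$ for $w,x\in\mathbb F_2^k$.

*The pattern of one group.* Consider the bipartite graph with rows $(x,\eta)$ and columns $(w,\epsilon)$, both ranging over $\mathbb F_2^k\times\{\pm1\}$. Join a row and a column when

$$
\eta\,\epsilon\,\chi_w(x)=1.\tag{22}
$$

This graph is $h$-regular. The matrix $(\eta\epsilon\chi_w(x))$ is the tensor product of a Hadamard matrix with $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$, so it has norm $2\sqrt h$. The nontrivial singular values of the graph are therefore at most $\sqrt h$.

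Every $h$-regular bipartite graph has a 2-lift whose new eigenvalues are at most $2\sqrt{h-1}$ in absolute value [20]. Lifting $\log_2(m/2h)$ times gives an $h$-regular $m\times m$ pattern $G_0$ with

$$
\|G_0-fJ\|\le2\sqrt h .
$$

Every row and column inherits the type of the vertex below it. All types occur equally often, and (22) holds on every edge. Any $m$ columns that carry the pattern $G_0$ are well sampled with $\mathcal C=2$.

*Parameters.* Let $d_0$ be the largest power of two with $d_0\le d$ and $d_0^2\le h$, and let $p_0=\min(r/d,h/d_0^2)$. Then $p_0$ divides $p$, and $p_0d_0\le r$. If $d_0=d$, then $p_0d_0^2=\min(rd,h)$. Otherwise $d_0^2\ge h/2$. In both cases

$$
\tfrac12\min(rd,h)\le p_0d_0^2\le h.\tag{23}
$$

Choose independent subspaces $P,D,D'$ of $\mathbb F_2^k$ of sizes $p_0,d_0,d_0$.

*The two matrices.* Index the $n$ columns by $(a,t,j)\in P\times[p/p_0]\times[m]$, and give column $(a,t,j)$ the $j$th column of $G_0$ as its pattern. Call $j$ *active* if its type $(w,\epsilon)$ has

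$$
w=b_j+u_j+u'_j\qquad\text{with }b_j\in P,\ u_j\in D,\ u_j'\in D'.
$$

For inactive $j$, put $b_j=0$ and let both matrices vanish on the columns $(a,t,j)$. For active $j$ and a row $i$ of type $(x,\eta)$, put

$$
L_{i,(a,t,j)}=\alpha\,\chi_{a+u_j}(x),\qquad L'_{i,(a,t,j)}=\alpha\,\eta\,\epsilon\,\chi_{a+b_j+u'_j}(x).
$$

Group the columns of $L$ by $(a,t)$ and those of $L'$ by $(a+b_j,t)$. In either partition, each group contains exactly one column for each $j$, so it carries the pattern $G_0$.

Group $(a,t)$ of $L$ lies in the span of the $d_0$ vectors $\chi_{a+u}$, $u\in D$. Group $(b,t)$ of $L'$ lies in the span of the $d_0$ vectors $\eta\chi_{b+u'}$, $u'\in D'$. Both matrices have rank at most $p_0d_0\le r$, so $L,L'\in\mathcal U$. When $r=pd$ and $pd^2\le h$, the $p$ subspaces of each matrix are mutually orthogonal and have dimension exactly $d$.

On an active column, $L'$ equals $L$ multiplied entrywise by $\eta\epsilon\chi_w(x)$. By (22), the two matrices agree on $\Omega$. They differ by $2\alpha$ in half of the entries of every active column, and a fraction $p_0d_0^2/h$ of the columns is active. Thus

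$$
\frac{\|L-L'\|_F^2}{mn}=\frac{2\alpha^2p_0d_0^2}{h},
$$

and (23) gives (6). The data have the same law under both matrices. Every estimate is at distance at least $\|L-L'\|_F/2$ from one of them, which proves the last assertion.

**Part (b).** We use Assouad's argument. Take $d$ disjoint bands of $\lfloor m/d\rfloor$ rows, which together cover at least $m/2$ rows. Let $\delta^2=\min(\alpha^2,d/(8\Lambda^2h))$. On band $k$ of column $j$, set $L^*=\delta\sigma_{kj}$ with independent uniform signs $\sigma_{kj}$. Set the other entries to zero. All these matrices have rank at most $d$ and lie in $\mathcal U$.

Flipping one sign affects at most $2h/d$ received entries on average over $\pi$. For each such entry, the log-likelihood ratio is bounded by $2\delta\Lambda$. By Hoeffding's lemma, its Kullback–Leibler divergence is at most $2\delta^2\Lambda^2$. The two laws of $(\pi,Y)$ therefore have divergence at most $1/2$, and total variation distance at most $1/2$ by Pinsker's inequality.

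Hence every estimated entry in a band has the wrong sign with probability at least $1/4$, at a squared cost of at least $\delta^2$. The average risk is at least $\delta^2/8$.

**Part (c).** Let $L'$ equal $\min(\alpha,\alpha_2)$ on $\lfloor s/(2h)\rfloor\ge s/(4h)$ columns and zero elsewhere. Both $0$ and $L'$ lie in $\mathcal U$, and $E'=-L'_\Omega$ has at most $s$ nonzero entries. The pairs $(0,0)$ and $(L',E')$ generate the same data. Since $\|L'\|_F^2/(mn)\ge\min(\alpha,\alpha_2)^2s/(4hn)$, the two-point argument of part (a) applies. □

## Appendix 5

### Proof of Theorem 3

By Lemma 1, $L^*$ is feasible for (7). Let $\check L$ be a feasible point whose objective is within $1$ of the minimum, and put $Z=\check L-L^*$. Then $\|W\circ Z\|\le2\beta$, so (15) gives

$$
\|Z\|_F^2\le\frac1f\|Z_\Omega\|_F^2+2\beta\|Z\|_* .
$$

On the event of Lemma 2 with $t=1$, we have $\|R\|+\gamma f\beta\le\tau$. Lemma 3 then yields

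$$
\frac{\gamma f}2\|Z\|_F^2\le\tau\big(\|Z\|_*+\|L^*\|_*-\|\check L\|_*\big)+4\alpha\Lambda s+1 .
$$

We use the standard decomposition of [25]. Let $Z_2$ be the projection of $Z$ onto the matrices whose row and column spaces are orthogonal to those of $L^*$, and let $Z_1=Z-Z_2$. Then $\operatorname{rank}Z_1\le2r$, $\|Z_1\|_F\le\|Z\|_F$, and

$$
\|\check L\|_*\ge\|L^*\|_*+\|Z_2\|_*-\|Z_1\|_* .
$$

The expression multiplying $\tau$ is thus at most $2\|Z_1\|_*\le2\sqrt{2r}\,\|Z\|_F$. Hence

$$
\|Z\|_F^2\lesssim\frac{r\tau^2}{f^2}+\frac{s+1}f .
$$

Since $\tau^2\lesssim\mathcal C^2dfn$, this gives (4). □

## References

1. R. Wang, M. Wang, J. Xiong, Achieve data privacy and clustering accuracy simultaneously through quantized data recovery. EURASIP J. Adv. Signal Process. (2020)
2. R. Wang, M. Wang, J. Xiong, Data recovery and subspace clustering from quantized and corrupted measurements. IEEE J. Sel. Topics Signal Process. **12**(6), 1547–1560 (2018)
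3. M. A. Davenport, Y. Plan, E. van den Berg, M. Wootters, 1-bit matrix completion. Inf. Inference **3**(3), 189–223 (2014)
4. O. Klopp, J. Lafond, É. Moulines, J. Salmon, Adaptive multinomial matrix completion. Electron. J. Stat. **9**(2), 2950–2975 (2015)
5. P. Gao, R. Wang, M. Wang, J. H. Chow, Low-rank matrix recovery from noisy, quantized and erroneous measurements. IEEE Trans. Signal Process. **66**(11), 2918–2932 (2018)
6. D. Liu, H. Weng, Sharp bounds for multiple models in matrix completion. arXiv:2411.13199
7. E. Hariri, Optimal matrix completion. arXiv:2611.40571
8. A. Soni, S. Jain, J. Haupt, S. Gonella, Noisy matrix completion under sparse factor models. arXiv:1411.0282
9. O. Klopp, Y. Lu, A. B. Tsybakov, H. H. Zhou, Structured matrix estimation and completion. arXiv:1707.02090
10. E. Heiman, G. Schechtman, A. Shraibman, Deterministic algorithms for matrix completion. Random Struct. Algorithms **45**(2), 306–317 (2014)
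11. S. Bhojanapalli, P. Jain, Universal matrix completion. arXiv:1402.2324
12. S. A. Bhaskar, A. Javanmard, 1-bit matrix completion under exact low-rank constraint. arXiv:1502.06689
13. S. A. Bhaskar, Probabilistic low-rank matrix completion from quantized measurements. J. Mach. Learn. Res. **17**(60), 1–34 (2016)
14. S. Foucart, D. Needell, R. Pathak, Y. Plan, M. Wootters, Weighted matrix completion from non-random, non-uniform sampling patterns. arXiv:1910.13986
15. J. Wang, R. K. W. Wong, X. Mao, K. C. G. Chan, Matrix completion with model-free weighting. arXiv:2106.05850
16. D. Pimentel-Alarcón, R. Nowak, The information-theoretic requirements of subspace clustering with missing data, in *Proc. ICML* (2016)
17. T. Liang, A. Rakhlin, K. Sridharan, Learning with square loss: localization through offset Rademacher complexity, in *Proc. COLT* (2015)
18. M. Rudelson, R. Vershynin, On sparse reconstruction from Fourier and Gaussian measurements. Commun. Pure Appl. Math. **61**(8), 1025–1045 (2008)
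19. C. Boutsidis, P. Drineas, M. Magdon-Ismail, Near-optimal column-based matrix reconstruction. SIAM J. Comput. **43**(2), 687–717 (2014)
20. A. W. Marcus, D. A. Spielman, N. Srivastava, Interlacing families I: bipartite Ramanujan graphs of all degrees. Ann. Math. **182**(1), 307–325 (2015)
21. N. Linial, S. Mendelson, G. Schechtman, A. Shraibman, Complexity measures of sign matrices. Combinatorica **27**(4), 439–463 (2007)
22. A. S. Bandeira, R. van Handel, Sharp nonasymptotic bounds on the norm of random matrices with independent entries. Ann. Probab. **44**(4), 2479–2506 (2016)
23. S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities* (Oxford University Press, 2013)
24. W. Hoeffding, Probability inequalities for sums of bounded random variables. J. Am. Stat. Assoc. **58**(301), 13–30 (1963)
25. B. Recht, M. Fazel, P. A. Parrilo, Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. SIAM Rev. **52**(3), 471–501 (2010)
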